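# Short proofs of the Glivenko–Cantelli theorems for integrated functionals of stochastic processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the Glivenko–Cantelli theorems of Li, Zhang and Liu (2021) for occupation measures of latent processes. Their general theorem assumes finite covers by random brackets and convergence at each bracket. It follows from one pathwise inequality, a form of the classical sandwich argument. Their four theorems on volatility functionals need no brackets at all. When an estimated path converges in measure, comparing it with the true path at equal times gives uniformity over bounded monotone functions if the occupation time is continuous, and over Lipschitz-in-parameter and Hölder classes if both paths stay in compact sets. One argument verifies the convergence and the compactness for truncated spot estimators of a regularly sampled Itô semimartingale, observed exactly or with conditionally independent noise. It uses the original local boundedness and convexity conditions, weaker tuning conditions, and no jump activity index.

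*AMS 2000 subject classifications:* 60F17, 60G44, 60G57, 62G05.

*Keywords and phrases:* Glivenko–Cantelli, occupation measure, convergence in measure, spot volatility, pre-averaging.

## 1. Introduction

Many quantities estimated from high-frequency data are time averages

$$\mathbb Fg\equiv\int_0^1 g(V_s)\,ds \tag{1.1}$$

of a function of an unobserved process $V$, such as the spot covariance matrix of asset prices. As $g$ varies, (1.1) describes the occupation measure $\mathbb F$ of the path. Substituting an estimate $\widehat V$ for $V$ gives the empirical occupation measure $\mathbb F_n$. The Glivenko–Cantelli problem for a class $\mathcal G$ is to show that

$$\sup_{g\in\mathcal G}|\mathbb F_ng-\mathbb Fg|\xrightarrow{\mathbb P^*}0. \tag{1.2}$$

Li, Zhang and Liu [14] prove (1.2) when $\mathcal G$ has finite covers by random brackets at which $\mathbb F_n$ converges (their Theorem 1). They deduce it for monotone, Lipschitz-in-parameter and Hölder classes of volatility functionals, without and with microstructure noise (their Theorems 3–6). The deduction uses entropy bounds, brackets transported through two generalized inverses of the occupation time, and a limit theorem for random discontinuous test functions. It also uses a uniform approximation of the spot estimators, which is quoted in the noise-free case and proved separately in the noisy case.

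We reprove all five theorems under the original or weaker hypotheses. Three comments locate the simplification.

First, the general theorem needs only the fact that $\mathbb Fg$ lies in a short interval and $\mathbb F_ng$ lies near that interval (Theorem 1). This is still the classical bracketing argument. Relative to [14], our proof of this statement saves bookkeeping and contains no new idea.

Second, brackets can be removed from the applications. The measures $\mathbb F_n$ and $\mathbb F$ are images of the same Lebesgue measure, so we can compare $g(\widehat V_s)$ with $g(V_s)$ directly. Given convergence in measure, this treats monotone functions when the occupation time is continuous, and equicontinuous classes when the paths stay in compact sets (Theorem 2). The entropy bounds, the generalized inverses and the limit theorem for random test functions are no longer needed.

Third, one proof of the uniform approximation covers data with and without noise (Proposition 1). Truncation makes each jump contribution bounded, so a Chernoff bound controls all windows at once. Under the local boundedness, convexity and noise conditions of [14], the admissible tuning parameters then form a larger set, which does not involve a jump activity index (Theorem 3).

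Our arguments draw on two strands of earlier work. The first concerns uniform convergence of measures. The sandwich argument is due to Blum [3] and DeHardt [8]; see also [1] and Theorem 2.4.1 of [17]. Obtaining uniformity from small oscillations of the test functions goes back to Ranga Rao [16] and Billingsley and Topsøe [2], and Theorem 2 applies their idea to a pair of paths. Its closest precedent is the work of Li, Todorov and Tauchen [11], who treat indicators without brackets. Their Lemma 2 bounds the error through the uniform distance between the paths. We use distance in measure, which also tends to zero when $V$ jumps.

The second strand concerns spot estimation. Truncation is due to Mancini [15] and pre-averaging to Jacod et al. [9]. Confining spot estimators to a compact set by comparison with local averages comes from [12, 13]. Splitting jumps at a fixed size is standard [10], and our Lemma 1 isolates a moment argument that recurs in [14]. For noisy data, Chen [6] treats smooth functionals under finite-variation jumps, and [7] treats the occupation time. The recent pure-jump extension [5] continues to use random brackets for monotone functions.

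Section 2 states the general theorems and Section 3 applies them to volatility. Section 4 concludes, and Section 5 contains the proofs.

*Notation:* $\mathbb P^*$ is outer probability and $\mathrm{Leb}$ is Lebesgue measure. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $x^{\otimes2}=xx^\top$. For positive sequences, $a_n\asymp b_n$ means that both ratios are bounded.

## 2. Glivenko–Cantelli theorems for integrated functionals

### 2.1. Empirical occupation measure

Let $V$ and $\widehat V=\widehat V^n$ be jointly measurable processes on $[0,1]$ with values in a Borel subset $\mathcal V$ of a Euclidean space. Let $\mathcal G$ be a class of real Borel functions on $\mathcal V$. A *random function* is a jointly measurable map $f:\Omega\times\mathcal V\to\mathbb R$. Whenever the integrals exist, set

$$\mathbb Ff(\omega)\equiv\int_0^1f(\omega,V_s(\omega))\,ds,\qquad \mathbb F_nf(\omega)\equiv\int_0^1f(\omega,\widehat V_s(\omega))\,ds .$$

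Convergence $\mathbb F_nf\xrightarrow{\mathbb P}\mathbb Ff$ is understood to include finiteness of these integrals.

### 2.2. The theorem based on random brackets

**Assumption 1.** *For each $\varepsilon>0$ there is a finite collection $\mathcal B_\varepsilon$ of random functions with the following property. For every $g\in\mathcal G$ and $\omega\in\Omega$, some $l,u\in\mathcal B_\varepsilon$ satisfy $l(\omega,\cdot)\le g\le u(\omega,\cdot)$ and $\mathbb F(u-l)(\omega)\le\varepsilon$.*

This is the bracketing condition of [14], with the lower and upper brackets pooled. The choice of $l$ and $u$ may depend on both $g$ and $\omega$.

**Theorem 1** (Theorem 1 of [14]). *Suppose that Assumption 1 holds and that $\mathbb F_nf\xrightarrow{\mathbb P}\mathbb Ff$ for every $\varepsilon>0$ and $f\in\mathcal B_\varepsilon$. Then (1.2) holds.*

### 2.3. A theorem without brackets

For $\rho>0$, let $L_n(\rho)\equiv\mathrm{Leb}\{s\in[0,1]:\|\widehat V_s-V_s\|>\rho\}$.

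**Assumption 2.** *$L_n(\rho)\xrightarrow{\mathbb P}0$ for every $\rho>0$.*

**Assumption 3.** *For every $\eta>0$ there are a compact set $\mathcal K\subseteq\mathcal V$ and events $\Omega_n$, with $\liminf_n\mathbb P(\Omega_n)\ge1-\eta$, on which $V_s,\widehat V_s\in\mathcal K$ for all $s\in[0,1]$.*

Assumption 2 holds if $\widehat V_s\xrightarrow{\mathbb P}V_s$ for almost every $s$, by Fubini's theorem and bounded convergence. Assumption 3 follows from the local compactness condition (Assumption 4) of [14].

When $\mathcal V\subseteq\mathbb R$, let $\mathcal G_M$ be the class of monotone functions $\mathcal V\to[0,1]$. For a general class $\mathcal G$, a compact set $\mathcal K\subseteq\mathcal V$ and $0<\rho\le\infty$, put

$$m_{\mathcal K}(\rho)\equiv\sup\{|g(x)-g(y)|:g\in\mathcal G,\ x,y\in\mathcal K,\ \|x-y\|\le\rho\}.$$

We call $\mathcal G$ *locally equicontinuous* if, for every such $\mathcal K$, we have $m_{\mathcal K}(\infty)<\infty$ and $m_{\mathcal K}(\rho)\to0$ as $\rho\downarrow0$.

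**Theorem 2.** *Suppose that Assumption 2 holds. Then (1.2) holds in each of the following cases:*

*(a) $\mathcal V\subseteq\mathbb R$, $\mathcal G=\mathcal G_M$, and the occupation time $x\mapsto\mathbb F((-\infty,x])$ is almost surely continuous;*

*(b) Assumption 3 holds and $\mathcal G$ is locally equicontinuous.*

Part (b) covers both smooth classes of [14].

**Example 1 (Lipschitz-in-parameter class).** Let $\mathcal G_L=\{g(\cdot,\theta):\theta\in\Theta\}$ with $\Theta$ compact. Suppose that $g$ is continuous in $x$ and is Lipschitz in $\theta$, uniformly for $x$ in each compact set. Then $g$ is jointly continuous on each compact set $\mathcal K\times\Theta$, hence bounded and uniformly continuous there. So $\mathcal G_L$ is locally equicontinuous. □

**Example 2 (Hölder class).** Let $\mathcal G_H$ satisfy $|g(x)-g(y)|\le M_{\mathcal K}\|x-y\|^{\alpha_{\mathcal K}}$ on each compact $\mathcal K$, with $M_{\mathcal K}$ and $\alpha_{\mathcal K}>0$ independent of $g$. Then $m_{\mathcal K}(\rho)\le M_{\mathcal K}(\rho\wedge\operatorname{diam}\mathcal K)^{\alpha_{\mathcal K}}$, so $\mathcal G_H$ is locally equicontinuous. □

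## 3. Applications

### 3.1. The setting and the spot estimators

On $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, let $X$ be the $d$-dimensional Itô semimartingale

$$\begin{aligned}X_t=X_0&+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_{\mathbb R}\delta(s,z)1_{\{\|\delta(s,z)\|\le1\}}(\mu-\nu)(ds,dz)\\&+\int_0^t\!\!\int_{\mathbb R}\delta(s,z)1_{\{\|\delta(s,z)\|>1\}}\mu(ds,dz).\end{aligned}$$

Here $W$ is a Brownian motion, $\mu$ is a Poisson random measure with compensator $\nu=ds\otimes\lambda(dz)$, the processes $b$ and $\sigma$ are càdlàg and adapted, and $\delta$ is predictable. Put $c_t=\sigma_t\sigma_t^\top$, and let $\mathcal C$ be an open subset of the space of symmetric matrices.

**Assumption 4.** *The drift $b$ is locally bounded. There are stopping times $T_m\uparrow\infty$, compact convex sets $\mathcal K_m\subset\mathcal C$, and functions $\Gamma_m:\mathbb R\to[0,1]$ with $\int\Gamma_m^2\,d\lambda<\infty$, such that $c_t\in\mathcal K_m$ and $\|\delta(t,z)\|\wedge1\le\Gamma_m(z)$ for $t\le T_m$.*

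The jumps have *finite activity* if, in addition, $\lambda(\Gamma_m>0)<\infty$ for all $m$.

We observe $Y_{i\Delta_n}=X_{i\Delta_n}+e_i$ for $0\le i\le n$, where $\Delta_n=1/n$, and write $\Delta_i^nY=Y_{i\Delta_n}-Y_{(i-1)\Delta_n}$. In the *noise-free case*, $e_i=0$. In the *noisy case*, the $e_i$ are defined on an extension of the probability space and satisfy the following condition.

**Assumption 5.** *Given $\mathcal F$, the $e_i$ are independent and centered. For each $q>0$, $\mathbb E[\|e_i\|^q\mid\mathcal F]=M_{q,i\Delta_n}$ for a locally bounded process $M_q$. Moreover $\mathbb E[e_i^{\otimes2}\mid\mathcal F]=v_{i\Delta_n}$, where $v$ is càdlàg and adapted, and $v_t$ lies in a compact convex set $\mathcal K_m'\subset\mathcal C$ for $t\le T_m$.*

In the noisy case, take integers $h_n\asymp n^{1/2}$ and a nonzero Lipschitz function $w$ that vanishes outside $(0,1)$. Set $w_l=w(l/h_n)$ and $\bar w_l=w_l-w_{l-1}$. In the noise-free case, take $h_n=1$, $w_1=1$ and $\bar w_1=0$, and omit all terms involving $v$ or its estimator. With sums over $1\le l\le h_n$, define

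$$\widetilde Y_j\equiv\sum_lw_l\Delta^n_{j+l}Y,\quad \widehat Y_j\equiv\sum_l\bar w_l^2(\Delta^n_{j+l}Y)^{\otimes2},\quad a_n\equiv\Delta_n\sum_lw_l^2,\quad\bar a_n\equiv\sum_l\bar w_l^2 .$$

Choose a window length $k_n$ and a threshold $u_n$. Put $N_n=k_n-h_n+1$ and $\psi(x)=x^{\otimes2}1_{\{\|x\|\le u_n\}}$. For $0\le i\le n-k_n$, denote the window average of a sequence $\xi$ by

$$A_i\xi\equiv\frac1{N_n}\sum_{j=i}^{i+N_n-1}\xi_j .$$

The estimators and their targets are

$$\hat v(i)\equiv\frac{A_i\widehat Y}{2\bar a_n},\qquad \hat c(i)\equiv\frac{A_i\psi(\widetilde Y)-\bar a_n\hat v(i)}{a_n},$$

$$\bar v(i)\equiv\frac1{k_n}\sum_{m=i+1}^{i+k_n}v_{m\Delta_n},\qquad\bar c(i)\equiv\frac1{k_n\Delta_n}\int_{i\Delta_n}^{(i+k_n)\Delta_n}c_s\,ds .$$

**Assumption 6.** *We have $k_n\asymp n^\gamma$ and $u_n\asymp(h_n\Delta_n)^\varpi$, with $0<\gamma<1$ and $0<\varpi<1/2$. In the noisy case, $\varpi>1-\gamma$. In the noise-free case, either $\varpi>(1-\gamma)/2$ or the jumps have finite activity.*

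**Proposition 1.** *Under Assumptions 4 and 6, and Assumption 5 in the noisy case,*

$$\max_{0\le i\le n-k_n}\big(\|\hat c(i)-\bar c(i)\|+\|\hat v(i)-\bar v(i)\|\big)=o_p(1).$$

### 3.2. Glivenko–Cantelli theorems with and without noise

Let $Z=c$ and $\mathcal Z=\mathcal C$ in the noise-free case. Let $Z=(c,v)$ and $\mathcal Z=\mathcal C\times\mathcal C$ in the noisy case. Define $\widehat Z_t$ by evaluating the corresponding estimators at $i_n(t)$, where $i_n:[0,1]\to\{0,\dots,n-k_n\}$ is any deterministic Borel map with $\sup_t|i_n(t)\Delta_n-t|\to0$. This includes the overlapping and the non-overlapping windows of [14]. A value of $\widehat Z_t$ outside $\mathcal Z$ is replaced by a fixed point of $\mathcal Z$. The proof shows that, with probability tending to one, no replacement occurs.

**Theorem 3.** *Suppose that the conditions of Proposition 1 hold. Then (1.2) holds in each of the following cases:*

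*(a) $V=H(Z)$ and $\widehat V=H(\widehat Z)$ for a continuous $H:\mathcal Z\to\mathbb R$, the occupation time of $V$ is almost surely continuous, and $\mathcal G=\mathcal G_M$;*

*(b) $V=Z$, $\widehat V=\widehat Z$, and $\mathcal G$ is a locally equicontinuous class on $\mathcal Z$, such as $\mathcal G_L$ or $\mathcal G_H$.*

Part (a) contains Theorems 3 and 5 of [14], and part (b) contains Theorems 4 and 6. To see this, note first that our estimators are those in (3.3), (3.8) and (3.9) of that paper. It assumes $\|\delta\|^r\le D_m$ for some $r\in[0,2)$ and $\lambda$-integrable $D_m$. If $r>0$, we may take $\Gamma_m=D_m^{1/r}\wedge1$. If $r=0$, we may take $\Gamma_m=1_{\{D_m\ge1\}}$, and the jumps have finite activity.

Without noise, [14] requires $\varpi\ge(1-\gamma)/(2-r)$, which exceeds $(1-\gamma)/2$ when $r>0$. With noise, it requires $\varpi\ge4(1-\gamma)/(2-r)$, which exceeds $1-\gamma$. Assumption 6 therefore holds in every case, including the endpoints. In the noisy case it permits any $\gamma\in(1/2,1)$ with a suitable $\varpi$, whereas [14] needs $\gamma>3/4$.

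## 4. Conclusion

The general theorem of [14] rests on a single sandwich inequality. Its volatility applications rest on two properties of the estimated path: convergence in measure and confinement to compact sets. Under Assumptions 4–6, both follow from one uniform approximation, with or without noise. Like [14], we prove consistency only, and we do not treat irregular sampling or conditionally dependent noise.

## 5. Proofs

### 5.1. Proofs for Section 2

**Proof of Theorem 1.** Fix $\varepsilon>0$. The random variable $\eta_n=\max_{f\in\mathcal B_\varepsilon}|\mathbb F_nf-\mathbb Ff|$ is $o_p(1)$. Given $\omega$ and $g$, take $l,u$ from Assumption 1. Then $\mathbb Fg$ lies in $[\mathbb Fl,\mathbb Fu]$, an interval of length at most $\varepsilon$, while

$$\mathbb F_ng\in[\mathbb F_nl,\mathbb F_nu]\subseteq[\mathbb Fl-\eta_n,\mathbb Fu+\eta_n].$$

Hence $\sup_g|\mathbb F_ng-\mathbb Fg|\le\varepsilon+\eta_n$, and $\mathbb P^*(\sup_g|\mathbb F_ng-\mathbb Fg|>2\varepsilon)\le\mathbb P(\eta_n>\varepsilon)\to0$. □

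**Proof of Theorem 2.** (a) Each $g\in\mathcal G_M$ equals $\int_0^11_{\{g>y\}}\,dy$, and each set $\{g>y\}$ is the intersection of $\mathcal V$ with a half-line. A half-line with endpoint $z$ can separate $\widehat V_s$ from $V_s$ only if $|\widehat V_s-V_s|>\rho$ or $|V_s-z|\le\rho$. Integrating over $s$ and $y$ gives

$$\sup_{g\in\mathcal G_M}|\mathbb F_ng-\mathbb Fg|\le L_n(\rho)+\sup_z\mathbb F([z-\rho,z+\rho]).$$

Almost surely, the occupation time is a continuous distribution function, and so is uniformly continuous. The last supremum may thus be taken over rational $z$, which makes it measurable, and it tends to zero almost surely as $\rho\downarrow0$. Let $n\to\infty$ and then $\rho\downarrow0$.

(b) Take $\mathcal K$ and $\Omega_n$ from Assumption 3. Split $[0,1]$ according to whether $\|\widehat V_s-V_s\|\le\rho$. On $\Omega_n$, this gives

$$\sup_{g\in\mathcal G}|\mathbb F_ng-\mathbb Fg|\le m_{\mathcal K}(\rho)+m_{\mathcal K}(\infty)L_n(\rho).$$

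Let $n\to\infty$, then $\rho\downarrow0$, and then $\eta\downarrow0$. □

### 5.2. Proofs for Section 3

Besides the isometries for stochastic integrals, we use the following textbook facts (see [4, 10]), in which $p\ge2$.

- Martingale differences satisfy $\|\sum_j\xi_j\|_p\le K_p(\sum_j\|\xi_j\|_p^2)^{1/2}$.
- A bounded progressively measurable integrand satisfies $\|\int_s^t\phi\,dW\|_p\le K_p\sup\|\phi\|\,(t-s)^{1/2}$.
- The sum $S_n\equiv\sum_{m=1}^n\|\Delta_m^nX\|^2$ converges in probability to the trace of the quadratic variation. In particular, $S_n=O_p(1)$.

We first localize. Choose a stopping time $T\le T_m$ up to which $b$ is bounded. Choose an event $\Omega_0\in\mathcal F$ on which $T>1$ and each $M_q$, $q\in\mathbb N$, is bounded on $[0,1]$ by a constant. We can make $\mathbb P(\Omega_0)$ arbitrarily close to one. Multiplying $b,\sigma,\delta$ by $1_{\{t\le T\}}$, and $e_i,v$ by $1_{\Omega_0}$, changes nothing on $\Omega_0$. In proving Proposition 1 we may therefore assume that

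- $b$, $\sigma$ and $v$ are bounded on $[0,1]$;
- $\mathbb E[\|e_i\|^q\mid\mathcal F]\le K_q$ for every $q$;
- $\|\delta\|\wedge1\le\Gamma$, where $\int\Gamma^2d\lambda<\infty$.

That proof will not use the sets $\mathcal K_m,\mathcal K_m'$ or the adaptedness of $v$.

We drop the index $n$ from $h,k,N,u,a,\bar a,\Delta$, take $n$ large, and put $\tau=h\Delta$. Constants $K$ may change between lines, and $o_{pu}(1)$ means $o_p(1)$ uniformly in $i$. The assumptions on $w$ and $h$ give $a\asymp\tau$ and $\bar a\le K\tau$. Assumption 6 gives some $\kappa>0$ with

$$\min\{N/h,\ u^2/\tau,\ N\Delta/u^2\}\ge n^\kappa. \tag{5.1}$$

The only exception is the noise-free, finite-activity case with $\varpi\le(1-\gamma)/2$. We assume (5.1) until Step 4 below, which treats that case.

Write $\widetilde Y_j=B_j+\tilde e_j+R_j$, where the three terms are the pre-averaged increments of $\int\sigma\,dW$, of the noise, and of $X-\int\sigma\,dW$. Put $U_j=B_j+\tilde e_j$. Summation by parts gives $\tilde e_j=-\sum_l\bar w_le_{j+l-1}$, so the two moment inequalities above yield

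$$\|B_j\|_p+\|\tilde e_j\|_p\le K_p\tau^{1/2}. \tag{5.2}$$

**Lemma 1.** *For each $n$, let $(\mathcal H_j)$ be a filtration and let $\xi_j$ be $\mathcal H_{j+h+1}$-measurable with $\mathbb E[\xi_j\mid\mathcal H_j]=0$. If (5.1) holds and $\sup_{n,j}\|\xi_j\|_p<\infty$ for every $p$, then $A_i\xi=o_{pu}(1)$.*

**Proof.** Split a window into residue classes modulo $h+1$. Each class consists of at most $2N/h$ martingale differences, so $\|A_i\xi\|_p\le K_p(h/N)^{1/2}$. Hence $\mathbb E\max_i\|A_i\xi\|^p\le K_pn^{1-\kappa p/2}$, which tends to zero for large $p$. □

**Lemma 2.** *Let $\zeta_j=\|R_j\|^2\wedge u^2$. If (5.1) holds, then $A_i\zeta/\tau=o_{pu}(1)$.*

**Proof.** For $0<\eta<1$, the set $E=\{\Gamma>\eta\}$ has finite $\lambda$-measure, and $\|\delta\|\le\Gamma\le\eta$ outside $E$. The increments of $X-\int\sigma\,dW$ thus consist of a drift bounded by $K+\lambda(E)$, the compensated jumps with marks outside $E$, and the uncompensated jumps with marks in $E$. The last part affects $R_j$ only if $\mu$ has a point in $(j\Delta,(j+h)\Delta]\times E$. This event has conditional probability at most $\tau\lambda(E)$. Therefore

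$$\mathbb E[\zeta_j\mid\mathcal F_{j\Delta}]\le K_\eta\tau^2+K\tau\int_{\{\Gamma\le\eta\}}\Gamma^2d\lambda+u^2\tau\lambda(E).$$

Letting $n\to\infty$ and then $\eta\downarrow0$ shows that $\mathbb E[\zeta_j\mid\mathcal F_{j\Delta}]\le\theta_n\tau$ for constants $\theta_n\to0$ that do not depend on $j$.

Since $0\le\zeta_j\le u^2$ and $\exp(x)\le1+2x$ on $[0,1]$, we get

$$\mathbb E[\exp(\zeta_j/u^2)\mid\mathcal F_{j\Delta}]\le\exp(2\theta_n\tau/u^2).$$

Let $\Sigma$ be the sum of the $\zeta_j$ over one residue class modulo $h$ in one window. It has at most $2N/h$ terms, and $\zeta_j$ is $\mathcal F_{(j+h)\Delta}$-measurable. Successive conditioning gives $\mathbb E\exp(\Sigma/u^2)\le\exp(4\theta_nN\Delta/u^2)$.

Fix $\varepsilon>0$. If $A_i\zeta>\varepsilon\tau$, then one of the $h$ classes has $\Sigma>\varepsilon N\Delta$. By Markov's inequality and (5.1),

$$\mathbb P\Big(\max_iA_i\zeta>\varepsilon\tau\Big)\le nh\exp\big(-(\varepsilon-4\theta_n)N\Delta/u^2\big)\to0.\qquad\square$$

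**Proof of Proposition 1.** For a uniformly bounded sequence $x_m$ and $0\le l\le h$, we have, uniformly in $i$ and $l$,

$$A_i(x_{\cdot+l})=\frac1k\sum_{m=i+1}^{i+k}x_m+O(h/k), \tag{5.3}$$

because the two index sets differ in at most $h+1$ places. The same holds for any convex combination over $l$.

*Step 1: the part without jumps.* Let $C_t=\int_0^tc_s\,ds$. By (5.2), Lemma 1 applies to

$$a^{-1}\Big(B_j^{\otimes2}-\sum_lw_l^2\Delta^n_{j+l}C\Big)\quad\text{with }\mathcal H_j=\mathcal F_{j\Delta},$$

and to

$$a^{-1}\Big(U_j^{\otimes2}-B_j^{\otimes2}-\sum_l\bar w_l^2v_{(j+l-1)\Delta}\Big)\quad\text{with }\mathcal H_j=\mathcal F\vee\sigma(e_m:m<j).$$

Add the two conclusions, and use (5.3) with $x_m=\Delta_m^nC/\Delta$ and with $x_m=v_{m\Delta}$. Since $\bar a/a$ is bounded,

$$A_i(U^{\otimes2})/a=\bar c(i)+(\bar a/a)\,\bar v(i)+o_{pu}(1). \tag{5.4}$$

*Step 2: the noise covariance.* This step concerns only the noisy case. Let $\hat v^e(i)$ be $\hat v(i)$ computed from the noise alone. With the second filtration of Step 1, Lemma 1 applies to

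$$\bar a^{-1}\sum_l\bar w_l^2\big((e_{j+l}-e_{j+l-1})^{\otimes2}-v_{(j+l)\Delta}-v_{(j+l-1)\Delta}\big).$$

Together with (5.3), this gives $\hat v^e(i)=\bar v(i)+o_{pu}(1)$. Now $\hat v(i)$ is a linear combination of the matrices $(\Delta_m^nY)^{\otimes2}$ with coefficients in $[0,1/N]$. By the Cauchy–Schwarz inequality,

$$\|\hat v(i)-\hat v^e(i)\|\le S_n/N+2\big(S_n\operatorname{tr}\hat v^e(i)/N\big)^{1/2}=o_{pu}(1).$$

Hence $\hat v(i)=\bar v(i)+o_{pu}(1)$.

*Step 3: truncation.* By (5.1) and (5.2), for large $p$,

$$\mathbb P\Big(\max_j\|U_j\|>u/2\Big)\le K_pn(\tau/u^2)^{p/2}\to0 .$$

If $\|U\|\le u/2$ and $0<\eta<1$, then

$$\|\psi(U+R)-U^{\otimes2}\|\le\eta\|U\|^2+\frac5\eta\big(\|R\|^2\wedge u^2\big). \tag{5.5}$$

Indeed, if $\|R\|\le u/2$, nothing is truncated and the left side is at most $2\|U\|\|R\|+\|R\|^2$. If $\|R\|>u/2$, the left side is at most $5u^2/4$.

Average (5.5) over a window and divide by $a$. Uniformly in $i$, the first term on the right is $\eta\,O_p(1)$, by taking traces in (5.4). The second is $o_{pu}(1)$ by Lemma 2. Since $\eta$ is arbitrary, (5.4) remains true with $\psi(\widetilde Y)$ in place of $U^{\otimes2}$. Subtracting $(\bar a/a)\hat v(i)$ and using Step 2 gives $\hat c(i)=\bar c(i)+o_{pu}(1)$.

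*Step 4: the remaining finite-activity case.* Here $Y=X$ and $\varpi\le(1-\gamma)/2$. On $[0,1]$, $X$ is the sum of finitely many nonzero jumps and a continuous Itô process $X'$ with bounded coefficients. Take $u'=n^{-\varpi'}$ with $(1-\gamma)/2<\varpi'<1/2$, so that $u'\le u$ for large $n$.

The moment bound of Step 3, applied to $X'$, gives $\max_j\|\Delta_j^nX'\|\le u'$ with probability tending to one. Also with probability tending to one, each sampling interval contains at most one jump and every jump has norm greater than $2u$. On these events, both thresholds $u$ and $u'$ discard exactly the increments that contain a jump, as in [15]. The two estimators then coincide, and Steps 1 and 3 apply to $u'$. □

**Proof of Theorem 3.** Let $\bar Z_t$ be the target corresponding to $\widehat Z_t$. Before any replacement of values outside $\mathcal Z$, Proposition 1 gives $\sup_t\|\widehat Z_t-\bar Z_t\|=o_p(1)$.

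On $\{T_m>1\}$, both $Z$ and its local averages $\bar Z$ stay in the compact convex set $\mathcal K_m$, or $\mathcal K_m\times\mathcal K_m'$ in the noisy case. A sufficiently small closed neighborhood of this set is a compact subset of $\mathcal Z$. It contains the paths of $Z$ and $\widehat Z$ with probability at least $\mathbb P(T_m>1)-o(1)$. As $m$ is arbitrary, Assumption 3 holds for $(Z,\widehat Z)$, and the probability of a replacement tends to zero.

Next, $\bar Z_t\to Z_t$ at every continuity point of the path of $Z$, hence for all but countably many $t$. So $\bar Z\to Z$ in Lebesgue measure on every path, and Assumption 2 holds for $(Z,\widehat Z)$. Part (b) now follows from Theorem 2(b).

Since $H$ is uniformly continuous on compact subsets of $\mathcal Z$, Assumption 2 also holds for $(H(Z),H(\widehat Z))$. Part (a) follows from Theorem 2(a). □
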